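# Sharp asymptotics for the quasi-optimality constant of subspace-informed volume sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace-informed volume sampling (SIVS) draws $n$ evaluation points with a density proportional to the determinant of a kernel-based Gramian. Hegemann, Nouy and Trunschke introduced it for approximation in a $d$-dimensional subspace of a reproducing kernel Hilbert space, and their experiments suggest that it needs only $O(d)$ points. We determine what the determinant gains over independent sampling in one of their examples, the polynomials in $H^1_0(-1,1)$. For a prescribed quasi-optimality constant it gains nothing to first order: both laws need order $d\log d$ points, and with the arcsine reference measure their constants have the same limit on this scale. For a linear budget the gain is large. With $n\sim\kappa d$ and any $\kappa>1$, independent sampling loses a power of $d$, whereas the constant of SIVS is $\exp\big((1+o(1))\sqrt{\tfrac12\log d\,\log\log d}\,\big)$. Raising the determinant to a power of order $\log d$ gives a bounded constant with $O(d)$ points, and no power of smaller order does.

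**AMS subject classifications.** 41A10 · 41A65 · 60G55 · 65D15

## 1 Introduction

We study how much a determinant in the sampling density improves the worst-case error of an approximation from point values.

Let $\mathcal V=H^1_0(-1,1)$ with $\|v\|_{\mathcal V}=\|v'\|_{L^2}$, and let $\mathcal V_d$ consist of the polynomials of degree at most $d+1$ that vanish at $\pm1$. For $\boldsymbol x\in(-1,1)^n$, let $P_{\mathcal V_{\boldsymbol x}}$ denote kernel interpolation at $\boldsymbol x$. Hegemann, Nouy and Trunschke [9] approximate $u\in\mathcal V$ by the minimiser $P^{\boldsymbol x}_{\mathcal V_d}u$ of $\|P_{\mathcal V_{\boldsymbol x}}(u-v)\|_{\mathcal V}$ over $v\in\mathcal V_d$. With an orthonormal basis $b_1,\dots,b_d$ of $\mathcal V_d$, put

$$G^{\boldsymbol x}_{ij}=(P_{\mathcal V_{\boldsymbol x}}b_i,b_j)_{\mathcal V},\qquad D(\boldsymbol x)=\det G^{\boldsymbol x},\qquad \mu(\boldsymbol x)=\lambda_{\min}(G^{\boldsymbol x})^{-1/2}.$$

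The number $\mu(\boldsymbol x)$ is the norm of the projection $P^{\boldsymbol x}_{\mathcal V_d}$, and hence of its complement [16]. It is therefore exactly the largest ratio between the error of the method and the best approximation error.

For a probability measure $\rho$, $n\ge d$ and $\beta\ge0$, consider the law

$$\mathbb P_n=Z_n^{-1}D(\boldsymbol x)^\beta\,\rho^{\otimes n}(\mathrm d\boldsymbol x).$$

The choice $\beta=0$ is independent sampling, and $\beta=1$ is SIVS. Let $\sigma$ be the arcsine distribution. We call $\rho=\rho_d$ *admissible* if, for a constant $A$ independent of $d$,

$$\rho\le A\sigma\ \text{ on }(-1,1),\qquad \rho\ge A^{-1}\sigma\ \text{ on }\{|t|\le\cos(\pi/d)\}.$$

The Christoffel measure of $\mathcal V_d$ is admissible. Indeed, the standard estimate for the Jacobi weight $(1-t^2)^2$ [14] shows that its Lebesgue density is comparable to $\min\{1,d^2(1-t^2)\}^2/(\sqrt{1-t^2}+1/d)$.

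Write $g_I$ for the mean of $g$ over an interval $I$, and $\operatorname{Var}_I(g)=\int_I(g-g_I)^2$. Define

$$\Lambda(T)=\sup\sum_j\operatorname{Var}_{I_j}(g),\qquad \mathsf M(T)=(1-\Lambda(T))^{-1/2}.$$

The supremum runs over real $g$ of unit norm in $L^2(\mathbb R)$ with spectrum in $[-\pi,\pi]$, and over finite families of non-overlapping intervals of total length at most $T$. The function $\mathsf M$ is finite, continuous and non-decreasing, with $\mathsf M(0)=1$ and $\mathsf M(T)\to\infty$.

> **Theorem.** Let $T>0$, $\rho=\sigma$ and $n\sim T^{-1}d\log d$. Under both SIVS and independent sampling, $\mu(\boldsymbol x)\to\mathsf M(T)$ in probability. No admissible $\rho$ gives a smaller limit. If $\rho$ is admissible and $n=o(d\log d)$, then $\mu(\boldsymbol x)\to\infty$ in probability under both laws.

This follows from Theorems 5 and 6. In particular, the SIVS distribution does not have linear sample complexity. The two laws nevertheless differ greatly when the budget is smaller.

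> **Theorem.** Let $\rho$ be admissible, and suppose that
> $$\liminf n/d>1,\qquad n/d=(\log d)^{a+o(1)}\quad\text{for some }0\le a<\tfrac12.\tag{1}$$
> Under SIVS,
> $$\frac{\log\mu(\boldsymbol x)}{\sqrt{\log d\,\log\log d}}\longrightarrow\sqrt{\tfrac12-a}\quad\text{in probability}.$$
> Under independent sampling, $\mu(\boldsymbol x)\ge d^{\,cd/n}$ with probability tending to one, for some $c>0$.

This is proved in Corollary 10 and Theorems 12 and 16. For $n\sim\kappa d$, the limit depends neither on $\kappa>1$ nor on $\rho$. Theorem 5 and Proposition 8 also show how the density can be modified to obtain a linear sample size.

> **Theorem.** Let $\rho=\sigma$ and $\mu_\star>1$. There is a constant $C$ such that $n\ge Cd$ and $\beta\ge C\log d$ imply $\mathbb P_n[\mu\le\mu_\star]\to1$. If $n=O(d)$ and $\beta=o(\log d)$, this probability tends to zero.

All three results concern the law $\mathbb P_n$. They do not cover the sequential heuristic by which [9] approximates it.

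### 1.1 Structure

Section 2 fixes the notation, and section 3 describes how the determinant changes when points are added or removed. Section 4 treats the scale $d\log d$ and the exponent $\beta$. Section 5 treats the regime (1), using two deterministic estimates that are proved in the appendices. Section 6 discusses what remains open.

### 1.2 Related work

**Kernel-based Gramians.** The constant $\mu$ is the stability constant of the parametrised background data weak method, and its greedy optimisation is studied in [4]. For SIVS, [9] proves that $\mathbb E\log D$ is at least as large as under the product of the marginals, without quantifying the difference. We know of no earlier asymptotics or sample size lower bound for this law beyond $n\ge d$. Continuous volume sampling [3] uses a different determinant, which does not involve $\mathcal V_d$.

**Least squares.** In $L^2$, order $d\log d$ points suffice for independent Christoffel sampling [6] and for volume sampling [7, 15]. The survey [13] records the hope that some form of determinantal sampling avoids the logarithm. Volume sampling in $L^2$ decomposes into a determinantal process and independent points [7], because its Gramian is a sum of one term per point. The matrix $G^{\boldsymbol x}$ is not such a sum, and Lemma 2 serves as a substitute for the decomposition.

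**Origins of the tools.** Controlling stability by the largest gap is classical [8, 2], and it shows that $O(d)$ Chebyshev points suffice here. The local description of polynomials by band-limited functions is also well known; see [10] and its references. Moving zeros of a Chebyshev polynomial onto sample points is a device used in [1]. Our use of Taylor and Remez estimates is in the spirit of [12]. The lower bounds count local modifications of a configuration, as in Kesten's pattern argument [11].

## 2 Notations

- We write $\ell=\log d$ and assume that $d$ is large. Constants $c,C>0$ may depend on $A$ and on fixed parameters, but not on $d$. The norm $\|\cdot\|$ is the $L^2$ norm. Unless stated otherwise, $\rho$ is admissible and $\beta=1$.

- The *angular coordinate* $\vartheta\in[0,d]$ is defined by $t=\cos(\pi\vartheta/d)$. The *angular length* of a set is $|E|_*=d\,\sigma(E)$. We put $U_i=\{i-1\le\vartheta\le i\}$. By concavity of the sine, every measurable subset $E$ of an interval $I$ satisfies
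$$\tfrac14\big(|E|_*/|I|_*\big)^2\le|E|/|I|\le2|E|_*/|I|_*.\tag{2}$$

- Let $\Delta(t)=\sqrt{1-t^2}/d+d^{-2}$. Then $|I|\le C|I|_*\Delta(t)$ if $t\in I$ and $|I|_*\le1$. Polynomials of degree at most $d+1$ obey the classical inequalities [5, 14]
$$\|\Delta g'\|\le C\|g\|,\qquad\|g\|_\infty\le Cd\|g\|.\tag{3}$$
On a fixed compact subset of $(-1,1)$, also $|g|\le Cd^{1/2}\|g\|$ and $|g'|\le Cd^{3/2}\|g\|$.

- The *nodes* of $\boldsymbol x$ are its points together with $\pm1$. The intervals between consecutive nodes are its *cells*. We write $\oplus$ for concatenation and $N_W$ for the number of points in $W$.

- If $\tilde f$ is the piecewise linear interpolant of $f$ at the nodes, put
$$Q_{\boldsymbol x}(f)=\|\tilde f'\|^2=\sum_{\text{cells }I}|I|^{-1}\Big(\int_If'\Big)^2=\|f'\|^2-\sum_{\text{cells }I}\operatorname{Var}_I(f').$$
This is the least Dirichlet energy of an interpolant. In particular, $|f(s)-f(t)|^2\le|s-t|\,Q_{\boldsymbol x}(f)$ for any nodes $s,t$.

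- Let $\mathcal P$ be the polynomials of degree at most $d+1$ modulo constants, with norm $\|f'\|$. The function $t$ is orthogonal to $\mathcal V_d$ both for this norm and for $Q_{\boldsymbol x}$, so $Q_{\boldsymbol x}$ has matrix $\operatorname{diag}(G^{\boldsymbol x},1)$ on $\mathcal P$. Consequently,
$$1-\mu(\boldsymbol x)^{-2}=\max_{\deg g\le d,\ \|g\|=1}\ \sum_{\text{cells }I}\operatorname{Var}_I(g).\tag{4}$$
Poincaré's inequality and (3) give, for $\eta\le1$,
$$\sum_{|I|_*\le\eta}\operatorname{Var}_I(g)\le C\eta^2\|g\|^2.\tag{5}$$

## 3 Adding and removing points

**Lemma 1.** *Let $\boldsymbol x\subseteq\boldsymbol x'$ and $D(\boldsymbol x)>0$. Then $D(\boldsymbol x')/D(\boldsymbol x)$ is the product of the eigenvalues $\nu_0\ge\nu_1\ge\dots\ge1$ of $Q_{\boldsymbol x'}$ relative to $Q_{\boldsymbol x}$. At most $|\boldsymbol x'\setminus\boldsymbol x|$ of them exceed one. For every linear map $F:\mathbb R^k\to\mathcal P$ with $k\le d$, and every $\eta>0$,*

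$$\frac{D(\boldsymbol x')}{D(\boldsymbol x)}\ge\frac{\det(Q_{\boldsymbol x'}\circ F+\eta^2I)}{\det(Q_{\boldsymbol x}\circ F+\eta^2I)}.$$

*Proof.* Each new point adds a non-negative form of rank at most one. On a subspace of codimension $j$ we have $Q_{\boldsymbol x'}\le\nu_jQ_{\boldsymbol x}$. The regularised forms satisfy the same inequality on its preimage under $F$, so the last claim follows from the min–max principle. ∎

Let $p_0,\dots,p_d$ be the orthonormal Legendre polynomials. Identify a set $S$ of $d+1$ cells with their Cartesian product, and put

$$D[S]=\frac1{\operatorname{vol}S}\Big(\int_S\det\big(p_j(t_i)\big)_{i,j=0}^d\,\mathrm dt\Big)^2.$$

For $\boldsymbol x\subseteq\boldsymbol x'$, write $S'\prec S$ if $S'$ consists of one cell of $\boldsymbol x'$ inside each cell of $S$.

**Lemma 2.** *It holds that $D(\boldsymbol x)=\sum_SD[S]$. Moreover,*

$$D[S]\le\sum_{S'\prec S}D[S']\qquad\text{and}\qquad D[S]\ge\frac{\operatorname{vol}S'}{\operatorname{vol}S}D[S']\quad\text{for }S'\prec S.$$

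*Proof.* The identity is the Cauchy–Binet formula. The boxes $S'\prec S$ partition $S$, so the first inequality is Cauchy–Schwarz. The second holds because the integrand is a multiple of a Vandermonde determinant and has constant sign on $S$. ∎

Given $\boldsymbol x$, draw $S$ with probability $D[S]/D(\boldsymbol x)$ and call its cells *occupied*. For every point $z$ of $\boldsymbol x$,

$$D(\boldsymbol x\setminus z)\ge D(\boldsymbol x)\,\mathbb P[z\text{ borders no occupied cell}\mid\boldsymbol x].\tag{6}$$

Now let $z_1,\dots,z_k$ be pairwise non-adjacent points. Suppose that each of the two cells at $z_i$ makes up at least a fraction $\theta$ of their union. Removing these points merges $k$ pairs of cells, and each resulting set $S$ has at most $2^k$ refinements. Lemma 2 gives

$$D(\boldsymbol x\setminus\boldsymbol z)\ge(\theta/2)^kD(\boldsymbol x)\,\mathbb P[\text{each }z_i\text{ borders an unoccupied cell}\mid\boldsymbol x].\tag{7}$$

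**Lemma 3.** *For $\beta\ge1$ and $n\ge2d+1$,*

$$\Big(1-\frac{2d+2}{n+1}\Big)^\beta Z_{n+1}\le Z_n\le Z_{n+1}.\tag{8}$$

*For $\beta=1$, fixed $\alpha>0$ and $n\ge(1+\alpha)d$, we have $Z_n\le Z_{n+1}\le CZ_n$. Finally, for every measurable $E$ and $j\ge1$,*

$$\mathbb P_n[N_E=0]\le\frac{j!}{(n\rho(E))^j}\,\frac{Z_{n+j}}{Z_n}.\tag{9}$$

*Proof.* Monotonicity of $D$ gives $Z_n\le Z_{n+1}$. Restricting $Z_{n+j}$ to configurations with exactly $j$ points in $E$, it also gives $Z_{n+j}\ge\binom{n+j}j\rho(E)^jZ_n\mathbb P_n[N_E=0]$. This implies (9). By symmetry,

$$\frac{Z_n}{Z_{n+1}}=\mathbb E_{n+1}\Big[\frac1{n+1}\sum_{z\in\boldsymbol x}\Big(\frac{D(\boldsymbol x\setminus z)}{D(\boldsymbol x)}\Big)^\beta\Big].\tag{10}$$

At most $2d+2$ points border an occupied cell, so (6) and Jensen's inequality prove (8).

It remains to treat $\beta=1$ and $(1+\alpha)d\le n\le3d$. We first show that $Z_d\ge e^{-Cd}$. The intervals $U_1$ and $U_d$ have length $O(d^{-2})$. By Chebyshev's growth bound and (3), removing them decreases the $L^2$ norm of a polynomial of degree at most $d+1$ by at most a constant factor. Hence

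$$\int v^2\,\mathrm d\rho\ge c\|v\|^2\qquad(v\in\mathcal V_d).\tag{11}$$

Take $b_j=\int_{-1}^tp_j$. Its coefficient along $p_{j+1}$ is $((2j+1)(2j+3))^{-1/2}$, so the $L^2$ Gram determinant of $b_1,\dots,b_d$ is at least $(2d+3)^{-2d}$. The kernel matrix of $d$ points has determinant $\frac12\prod_I|I|\le(2/d)^d$. Thus $D(\boldsymbol x)\ge(d/2)^d\det(b_j(x_i))^2$, and Andréief's identity yields

$$Z_d\ge(d/2)^d\,d!\,c^d(2d+3)^{-2d}\ge e^{-Cd}.$$

Suppose that $\alpha d/8$ cells have angular length below $\epsilon$. Then at least $\alpha d/16$ points lie within angular distance $\epsilon$ of $\pm1$ or of a point with smaller index. Under $\rho^{\otimes(n+1)}$ this has probability at most $2^{3d+1}(C\epsilon)^{\alpha d/16}$. Since $D\le1$ and $Z_{n+1}\ge e^{-Cd}$, its probability under $\mathbb P_{n+1}$ is at most $\frac12$ for a small fixed $\epsilon\le\alpha/8$.

Outside this event, at most $\alpha d/4$ cells have angular length outside $[\epsilon,1/\epsilon]$. At least $\alpha d$ cells are unoccupied. So for every $S$, at least $\alpha d/3$ points border an unoccupied cell and have both cells in this range. By (2) and (7) with $k=1$, the expectation (10) is bounded below. ∎

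## 4 Locating the threshold

**Lemma 4.** *The function $\Lambda$ is non-decreasing and Lipschitz, with $\Lambda(0)=0$, $\Lambda(T)<1$ and $\Lambda(T)\to1$.*

*Proof.* For $I=[s,t]$ one computes

$$\partial_t\operatorname{Var}_I(g)=(g(t)-g_I)^2,\qquad\partial_s\operatorname{Var}_I(g)=-(g(s)-g_I)^2.\tag{12}$$

The functions in the definition of $\Lambda$ satisfy $|g|\le1$, so $\Lambda$ is $4$-Lipschitz. The complement of a set of measure at most $T$ fills at least half of every interval of length $2T$. By the Logvinenko–Sereda theorem [12], it carries at least a fraction $c(T)>0$ of the energy of $g$. Hence $\Lambda(T)<1$. A fixed Schwartz function $g$ and one long interval give the limit. ∎

### 4.1 Drawing too few points

We deform the sample in a short window and stop as soon as $\mu$ has increased by a fixed amount. Stopping ensures that the determinant changes only by a bounded factor.

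**Theorem 5.** *Let $0\le\beta=o(\ell)$ and $d\le n\le(1+o(1))d\ell/T$. Then $\mathbb P_n[\mu\le\mu_\star]\to0$ for every $1\le\mu_\star<\mathsf M(T)$.*

*Proof.* Write $\lambda=\mu^{-2}$ and $\lambda_\star=\mu_\star^{-2}$. By Lemma 4, there are $\alpha>0$, intervals $I_j$ with union $E$ of length $T'<T$, and a function $g$ of unit norm such that

$$\sum_j\operatorname{Var}_{I_j}(g)>1-\lambda_\star+3\alpha.$$

In particular $\lambda_\star>3\alpha$. By density we may assume $\hat g\in C_c^\infty(-\pi,\pi)$.

Fix a small $\eta>0$ and a large $R$. Place $M=(1-2\eta+o(1))d/R$ disjoint windows of angular length $R$ in $\{\eta d\le\vartheta\le(1-\eta)d\}$. By averaging over translations in $\vartheta$, each window $W$ contains a translate $E_W=\vartheta_W+E$ with

$$\theta_W:=\rho(E_W)/\rho(W)\le T'/(R-\operatorname{diam}E).$$

Call $W$ *light* if $N_W\le m_0:=(1+\eta)n/M$. Every configuration has at least $cd$ light windows. Since $T'<T$, we can choose $\eta$ and $R$ so that

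$$(1-\theta_W)^{-m_0}\le d^{1-c}\qquad\text{for all }W.\tag{13}$$

The function $\sum_{i\in\mathbb Z}\big(g(\vartheta-\vartheta_W+2di)+g(-\vartheta-\vartheta_W+2di)\big)$ is a polynomial in $t$ of degree less than $d$. The Jacobian $|\mathrm dt/\mathrm d\vartheta|$ is asymptotically constant near $W$, and $g$ decays rapidly. Variances are superadditive over subintervals, so (4) shows that $\lambda\le\lambda_\star-2\alpha$ for every sample avoiding $E_W$.

*The deformation.* Parametrise $W$ by $[0,1]$ using the normalised measure $\rho$. Let $\Psi_1$ be the increasing map of slope $1-\theta_W$ that jumps over $E_W$, and put $\Psi_s=(1-s)\,\mathrm{id}+s\Psi_1$. Applying $\Psi_s$ to the points in $W$ gives a sample $\boldsymbol x_s$. The points keep their order and move with speed $O(1/d)$.

If $t\in W$ is an endpoint of a cell $I$, the functional $p\mapsto p(t)-p_I$ on polynomials of degree at most $d$ has squared norm at most $Cd\min\{1,|I|_*^2\}$. This follows from the pointwise bounds after (3) and from $p_I^2\le\|p\|^2/|I|$. By (12), the trace norm of $\partial_sG^{\boldsymbol x_s}$ is therefore at most a constant $C_1$, whatever the number of points in $W$. Thus

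$$|\partial_s\lambda|\le C_1,\qquad|\partial_s\log D|\le C_1/\lambda.$$

Suppose that $\lambda(\boldsymbol x)\ge\lambda_\star$, and let $J=\lceil C_1/\alpha\rceil$. Stop at the first $s\in\{1/J,\dots,1\}$ with $\lambda(\boldsymbol x_s)\le\lambda_\star-\alpha$. Until then $\lambda\ge\lambda_\star-2\alpha\ge\alpha$, so $D(\boldsymbol x_s)\ge cD(\boldsymbol x)$.

*Counting.* For every sample $\boldsymbol x'$, fix a maximiser in (4). Call $W$ *critical* for $\boldsymbol x'$ if it contains a point of $\boldsymbol x'$ and the cells meeting $W$ contribute at least $\alpha$ to (4). A cell meets at most two windows that contain points, so there are at most $2/\alpha$ critical windows. The deformed window is critical for the stopped sample, because the cells not meeting it contribute at most $1-\lambda_\star$.

For fixed $W$ and $s$, the map $\boldsymbol x\mapsto\boldsymbol x_s$ is injective and has Jacobian $(1-s\theta_W)^{N_W}$ with respect to $\rho^{\otimes n}$. Summing over the light windows and the $J$ stopping values, and using (13), we obtain

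$$cd\,\mathbb P_n[\lambda\ge\lambda_\star]\le e^{C\beta}d^{1-c}\cdot2J/\alpha=o(d).\qquad∎$$

### 4.2 Drawing enough points

**Theorem 6.** *Let $\rho=\sigma$, $\beta\in\{0,1\}$ and $n\ge(1-o(1))d\ell/T$. Then $\mathbb P_n[\mu\le\mu_\star]\to1$ for every $\mu_\star>\mathsf M(T)$.*

*Proof.* A set $E$ of fixed angular length is empty with probability at most $d^{-|E|_*/T+o(1)}$. This is immediate for $\beta=0$. For $\beta=1$, use (8) and (9) with $j=\lfloor|E|_*\ell/T\rfloor$.

Fix a small $\eta$ and then a large $R\ge1/\eta$. The constants $C$ below depend on neither. Call a cell *long* if $|I|_*>\eta$. With probability tending to one:

1. no long cell comes within angular distance $R^2$ of $\pm1$;
2. the long cells cover angular length at most $T+\eta$ of every interval of angular length $R$.

To see this, use an angular grid of mesh $\eta^2/(10R)$. If the first property fails, one of $O(1)$ grid intervals is empty. If the second fails, one of $O(d)$ unions of grid intervals, each of angular length at least $T+\eta/2$, is empty. Union bounds prove the claim.

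Assume both properties, so that every cell has angular length at most $T+\eta$. Let $\deg g\le d$ and $\|g\|=1$. Put $\gamma(\vartheta)=g(\cos(\pi\vartheta/d))$ and $w=|\mathrm dt/\mathrm d\vartheta|$. Choose a real, even Schwartz function $\phi$ of unit norm with spectrum in $[-\eta,\eta]$, and let $\gamma_s=\gamma\,\phi(\cdot-s)$. Denote variances in $\vartheta$ by $\operatorname{Var}^*$. By the second property and scaling,

$$\sum_{\text{long }I\subseteq[s-R/2,\,s+R/2]}\operatorname{Var}^*_I(\gamma_s)\le\Lambda'\|\gamma_s\|_{L^2(\mathbb R)}^2,\qquad\Lambda'=\Lambda\big((1+\eta)(T+\eta)\big).\tag{14}$$

Let $\Theta_I$ be the set of $s$ for which $I$ occurs in this sum. For $R$ large and $\vartheta,\vartheta'\in I$, we have $\int_{\Theta_I}\phi(\vartheta-s)\phi(\vartheta'-s)\,\mathrm ds=1+O(\eta)$. Expanding the variance gives

$$\int_{\Theta_I}\operatorname{Var}^*_I(\gamma_s)\,\mathrm ds=\operatorname{Var}^*_I(\gamma)+O(\eta)\int_I\gamma^2\,\mathrm d\vartheta.$$

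By the first property, $w$ varies on $I\cup\Theta_I$ by a factor $1+O(1/R)$. Let $w_1$ be the even, $2d$-periodic extension of $w\mathbf 1_{[R^2/2,\,d-R^2/2]}$. Integrating (14) against $w_1$ over $[0,d]$ yields

$$\sum_{\text{long }I}\operatorname{Var}_I(g)\le C\eta+(1+C\eta)\Lambda'\int_0^d\gamma^2\,(w_1*\phi^2)\,\mathrm d\vartheta.$$

The function $w$ has Lipschitz constant $\pi^2/d^2$. For $R$ large, we therefore have $w_1*\phi^2\le(1+\eta)w$ on $[R,d-R]$, and $w_1*\phi^2\le\eta d^{-2}$ on the rest of $[0,d]$. Moreover, $d^{-2}\int_0^d\gamma^2\le C$, by (3) and because $w\ge d^{-2}$ on $[1,d-1]$. The last integral is thus at most $1+C\eta$.

Together with (4) and (5), this gives $1-\mu^{-2}\le\Lambda'+C\eta$. Continuity of $\Lambda$ completes the proof. ∎

**Remark 7.** For the Christoffel measure, an interval of angular length $\eta$ has mass at least $c_\eta/d$. Hence (5), (8) and (9) show that $O(d\log d)$ points suffice for this reference measure as well.

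The experiments of [9] target a product $\rho_1\otimes\dots\otimes\rho_n$ of two different reference measures. The density of each varies by a bounded factor on $[-\frac12,\frac12]$. Run the proof of Theorem 5 in that interval, with $\sigma$ defining the deformation. The Jacobian is then at least $C^{-m_0}$, so this law also needs $n\ge c(\mu_\star)\,d\log d$.

### 4.3 Increasing the exponent

**Proposition 8.** *Let $\rho=\sigma$ and $\mu_\star>1$. For $n\ge Cd$ and $\beta\ge1$, it holds that $\mathbb P_n[\mu>\mu_\star]\le Cd\,e^{-c\beta}$.*

*Proof.* By (5), $\mu>\mu_\star$ forces a cell of angular length at least $\eta$, for a small fixed $\eta$. Insert a point $y$ at angular distance between $\eta/4$ and $\eta/2$ from its left end. This splits the cell into a left part $I$ and a right part $I'$.

With the Chebyshev polynomials $\mathsf T_j$ and $m=\lfloor d/4\rfloor$, put $F(t)=m^{-1}\sum_{j<m}\mathsf T_j(t)\mathsf T_j(y)$. Then $F\ge c$ on $I$ if $\eta$ is small, and $|F|\le C/(1+r)$ at angular distance $r$ from $y$. At that distance, $|t-y|\le C\Delta(y)(1+r)^2$ and $|\mathrm dt/\mathrm d\vartheta|\le C\Delta(y)(1+r)$. Hence $g=(t-y)F^4$ satisfies $\|g\|^2\le C\Delta(y)^3$.

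The means $g_I$ and $g_{I'}$ have opposite signs. For $f'=g$, we obtain from (2)

$$Q_{\boldsymbol x\oplus y}(f)-Q_{\boldsymbol x}(f)=\frac{|I||I'|}{|I|+|I'|}(g_I-g_{I'})^2\ge c|I|^3\ge c_\eta\|g\|^2.$$

Thus $D(\boldsymbol x\oplus y)\ge(1+c_\eta)D(\boldsymbol x)$, and

$$Z_{n+1}/Z_n\ge\frac{\eta}{4d}(1+c_\eta)^\beta\,\mathbb P_n[\mu>\mu_\star].$$

Comparison with (8) proves the claim. ∎

## 5 Sampling below the threshold

Throughout this section we assume (1).

The relevant configuration is a hole of $k$ missing points inside a stretch of length about $L$ on which the sample has no redundancy. It makes $\mu$ as large as about $(L/k)^k$ and lowers the determinant by about $(k/L)^{k^2}$. The longest such stretches have $L=\ell^{1-a+o(1)}$, and balancing $k^2\log(L/k)$ against $\ell$ gives the stated constant. We now prove that such defects occur and that nothing worse does.

### 5.1 Creating a defect

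The function $\omega=\sin(\pi\vartheta/d)\sin(\pi\vartheta)$ is a polynomial in $t$ of degree $d+1$. Its zeros are the points with $\vartheta\in\{0,\dots,d\}$. Fix such a zero $\xi\in[-\frac12,\frac12]$ and use the coordinate

$$u=\frac{d(t-\xi)}{\pi\sqrt{1-\xi^2}}.$$

Derivatives and energies are taken in $u$, which changes neither $\mu$ nor ratios of determinants. For complex $|u|\le\ell$,

$$\omega=\pm\sqrt{1-\xi^2}\,(1+o(1))\sin\big(\pi u+O(\ell^2/d)\big).$$

The *box at $s$* is the interval $|u-s|\le\ell^{-2}$. Let $\tilde\omega$ arise from $\omega$ by moving some of the zeros near integers $|j|\le\ell/10$ within their boxes. Outside the discs of radius $\frac14$ about these integers, $\tilde\omega/\omega=1+O(1/\ell)$. Inside such a disc, the same holds after omitting the one corresponding factor. The maximum principle and Cauchy's estimate therefore give

$$\begin{aligned}&|\tilde\omega|+|\tilde\omega'|\le C\ \text{ for }t\in[-1,1],&&|\tilde\omega(u)|\le Ce^{\pi|\operatorname{Im}u|}\ \text{ for }|u|\le\ell/2,\\&|\tilde\omega'|\ge c\ \text{ at all zeros of }\tilde\omega,&&|\tilde\omega|\ge c\ \text{ on the boxes at half-integers }|s|\le\ell/2.\end{aligned}\tag{15}$$

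Let $k$ and $L$ be integers with $1\le k\le L/8$ and $L\le\ell/10$. The zeros near $1,\dots,k$ will never be moved, and $H(u)$ denotes the monic polynomial with these zeros. The *core* is the interval $|u|\le L+\frac12$. A sample has a *defect at $\xi$* if its points in the core lie in distinct boxes at integers other than $1,\dots,k$.

**Lemma 9.** *A sample with a defect satisfies $\mu\ge cL^{-1/2}(L/2k)^k$.*

*Proof.* Move the zeros of $\omega$ onto the points in the core, and let $\psi=\tilde\omega/H$. Replacing $\psi$ by zero between its zeros near $-L$ and $L$ does not change its values at the nodes. Outside that interval, $|\psi'|\le C(|u|/2)^{-k}$. Hence $Q_{\boldsymbol x}(\psi)\le CL(L/2)^{-2k}$. On the other hand, $\psi$ vanishes near $0$ and $|\psi(\frac12)|\ge ck^{-k}$, so $\|\psi'\|\ge ck^{-k}$. ∎

**Corollary 10.** *For $\beta=0$, it holds that $\mu\ge d^{\,cd/n}$ with probability tending to one.*

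*Proof.* Take $L=\lfloor c_0\ell d/n\rfloor$ and $k=\lfloor L/8\rfloor$. For small $c_0$, each of $cd/\ell$ disjoint cores is empty with probability at least $d^{-1/2}$. These events are pairwise negatively correlated, so by Chebyshev's inequality one of them occurs with probability tending to one. An empty core is a defect. ∎

For SIVS, fix $0<\varepsilon<\frac12(\frac12-a)$ and put

$$\begin{gathered}L=\lfloor\ell^{1-a-2\varepsilon}\rfloor,\qquad B=\lfloor\ell^{1-a-\varepsilon}\rfloor,\qquad b=(\tfrac12-a-2\varepsilon)\log\ell,\\k=\big\lfloor\sqrt{(1-\varepsilon)\ell/b}\big\rfloor,\qquad q=\lceil2k/\varepsilon\rceil,\qquad h=(1-\varepsilon)kb.\end{gathered}$$

Then $\log(L/k)\sim b$ and $k^2=o(\ell)$. By Lemma 9, a defect implies $\mu>e^h$.

Fix $k+q$ half-integers in $[2L,3L]$ with mutual distances at least $cL/k$. A *pattern* consists of one point in each box at these half-integers, and one point in each box at an integer $|j|\le B$ other than $1,\dots,k$. It has $r\le3B$ points. The following bound on its cost is proved in Appendix A.

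**Lemma 11.** *Let $\mu(\boldsymbol x)\le e^h$, and let $\boldsymbol x$ have $m\le\ell^{1-\varepsilon/2}$ points in the core. If $\boldsymbol x'$ arises by deleting these points and adding any pattern, then $D(\boldsymbol x)\le d^{1-\varepsilon+o(1)}D(\boldsymbol x')$, uniformly in $\boldsymbol x$, $\xi$ and the pattern.*

**Theorem 12.** *With probability tending to one, $\log\mu\ge\sqrt{(\frac12-a-o(1))\,\ell\log\ell}$.*

*Proof.* Choose $M\ge cd/B$ centres $\xi$ whose neighbourhoods $W_\xi=\{|u|\le2B\}$ are disjoint. At least half of these neighbourhoods contain at most $m_0=2n/M\le\ell^{1-\varepsilon/2}$ points.

Let $\mathcal E_{\xi,m}$ be the event that $\mu\le e^h$, that $N_{W_\xi}\le m_0$, and that the core at $\xi$ contains $m$ points. Let $\mathcal A_\xi$ be the event that $\xi$ is the only one of the $M$ centres with a defect. A sample in $\mathcal E_{\xi,m}$ has no defect, so the modification in Lemma 11 takes it into $\mathcal A_\xi$.

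Integrate out the $m$ deleted points, and average over the pattern. Each box has mass at least $c/(d\ell^2)$. Given the unlabelled modified sample, the probability that the last $r$ labels all lie in $W_\xi$ is at most $((m_0+r)/(n-m))^r$. With $n'=n-m+r$, this gives

$$\mathbb P_n[\mathcal E_{\xi,m}]\le d^{1-\varepsilon+o(1)}\,(n\rho(W_\xi))^m\Big(\frac{Cd\ell^2(m_0+r)}{n-m}\Big)^r\,\frac{Z_{n'}}{Z_n}\,\mathbb P_{n'}[\mathcal A_\xi].$$

By Lemma 3, the product of the three middle factors is at most $\ell^{C(m_0+r)}=d^{o(1)}$. The events $\mathcal A_\xi$ are disjoint, so

$$\frac M2\,\mathbb P_n[\mu\le e^h]\le\sum_{m\le m_0}\sum_\xi\mathbb P_n[\mathcal E_{\xi,m}]\le d^{1-\varepsilon+o(1)}.$$

Hence $\mathbb P_n[\mu\le e^h]\to0$. Since $h^2\sim(1-\varepsilon)^3(\frac12-a-2\varepsilon)\ell\log\ell$ and $\varepsilon$ is arbitrary, the claim follows. ∎

### 5.2 Repairing a defect

We show that, whenever $\mu$ is too large, moving a few points increases the determinant by a large factor. The first two lemmas supply points that can be moved cheaply. Call a sample *regular* if every interval of angular length $\ell^2$ contains between $1$ and $\ell^4$ of its points.

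**Lemma 13.** *The sample is regular with probability tending to one.*

*Proof.* By Lemma 3 with $j=\lceil3\ell\rceil$, a given interval of angular length $\ell^2/2$ is empty with probability at most $d^{-3}$. This proves the lower count.

For the upper count we need a crude bound on $\mu$. Let $v\in\mathcal V_d$ satisfy $\|v'\|=1$ and $Q_{\boldsymbol x}(v)=\mu^{-2}$. Then

$$D(\boldsymbol x\oplus y)/D(\boldsymbol x)\ge\mu^2Q_{\boldsymbol x\oplus y}(v)\ge\mu^2v(y)^2/2.$$

Integrating and using (3), (11) and Lemma 3 gives $\mathbb E_n\mu^2\le Cd^4$. Hence $\mathbb P_n[\mu>d^5]\le Cd^{-6}$.

Let $W$ be an interval with $|W|_*=2\ell^2$, and suppose that $\mu(\boldsymbol x)\le d^5$. Let $Q_W$ be the part of $Q_{\boldsymbol x}$ coming from cells contained in $W$. By the Cauchy–Binet formula, the expected number of occupied cells among them is the trace of $Q_W$ relative to $Q_{\boldsymbol x}$. All relative eigenvalues lie in $[0,1]$.

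Put $j=\lceil30\ell^2\rceil$. If $f'$, as a function of $\vartheta$, vanishes to order $j$ at the centre of $W$, then Bernstein's inequality and (3) give $|f'|\le Cd\,e^{-j}\|f'\|$ on $W$. This condition has codimension at most $j$, so the trace is at most $j+1$. For $N_W=m\ge\ell^3$, inequality (6) now gives

$$\sum_{z\in\boldsymbol x\cap W}D(\boldsymbol x\setminus z)\ge(m-2j-4)D(\boldsymbol x)\ge\tfrac m2D(\boldsymbol x).$$

Integrate this, and reinsert the removed point anywhere outside $W$. By monotonicity of $D$,

$$\frac m2\,\mathbb P_n[N_W=m,\ \mu\le d^5]\le\frac{n\rho(W)}{1-\rho(W)}\,\mathbb P_n[N_W=m-1].$$

Since $n\rho(W)=O(\ell^{5/2})$, we obtain $\mathbb P_n[N_W=m]\le\frac12\mathbb P_n[N_W=m-1]+Cd^{-6}$. Iteration gives $\mathbb P_n[N_W>\ell^4]\le Cnd^{-6}$. A union bound over at most $d$ intervals finishes the proof. ∎

Now fix $0<\varepsilon<\frac12$, and redefine $L=\lceil\ell^{1-a+\varepsilon}\rceil$. Put $\delta=\ell^{-6}$. A *window* is a union of $L$ consecutive intervals $U_i$. Pairwise non-adjacent sample points $z_1<\dots<z_k$ in a window $W$ are called *removable* if all their cells have angular length at least $\delta$ and

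$$|z_i-z_j|\ge\frac{|i-j|}{4k}|W|,\qquad D(\boldsymbol x\setminus\boldsymbol z)\ge\ell^{-22k}D(\boldsymbol x).$$

**Lemma 14.** *Let $W$ be a window and $k\le\sqrt\ell$. The probability that the sample is regular and has no removable $k$-tuple in $W$ is $O(d^{-2})$.*

*Proof.* We use the joint law of $(\boldsymbol x,S)$. Call a point *free* if it borders an unoccupied cell and both of its cells have angular length at least $\delta$. Divide $W$ into $4k$ blocks of equal Euclidean length, and let $E$ be a union of $2k$ blocks. By (2), $n\rho(E)\ge\ell^{1+\varepsilon+o(1)}$.

Let $p_E$ be the probability that $\boldsymbol x$ is regular and $E$ contains no free point. To such a configuration add $j=\lceil3\ell\rceil$ points of $E$, at angular distance at least $\delta$ from the nodes and from each other. By regularity, these choices have measure at least $(\rho(E)/2)^j$. Then apply $D[S]\le\sum_{S'\prec S}D[S']$.

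For every $S'\prec S$, all new points are free, because each old cell contains at most one cell of $S'$. An old point keeps its status unless it is adjacent to a new one. So $E$ contains at most $3j$ free points, and the last $j$ labels are among them. The set $S$ is determined by $\boldsymbol x$ and $S'$. Exchangeability of the labels therefore gives

$$Z_n\,p_E\,(\rho(E)/2)^j\le Z_{n+j}\,(3j/n)^j.$$

By Lemma 3, $p_E\le d^{-3}$.

There are at most $2^{4k}$ choices of $E$. By Markov's inequality, outside an event of probability $O(d^{-2})$, a regular $\boldsymbol x$ has conditional probability at least $\frac12$ of having free points in $2k$ blocks. Taking one from every second such block gives a tuple with the required spacing and cell lengths.

A regular sample has at most $\ell^{4k}$ tuples in $W$. So one such tuple is free with conditional probability at least $\frac12\ell^{-4k}$. Its cells have angular lengths in $[\delta,\ell^2]$. By (2), inequality (7) applies with $\theta=\ell^{-17}$ and shows that the tuple is removable. ∎

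Put $\chi_W=1$ if $W$ has angular distance at least $L$ from $\pm1$, and $\chi_W=2$ otherwise. The next lemma converts one small eigenvalue into a gain in $k$ directions. It is proved in Appendix B.

**Lemma 15.** *Let $h\ge0$ and $\mu(\boldsymbol x)\ge e^h$. There is a window $W$ with the following property. For every $\ell^{1/3}\le k\le\sqrt\ell$ and every removable $k$-tuple $\boldsymbol z$ in $W$,*

$$\log\frac{D((\boldsymbol x\setminus\boldsymbol z)\oplus\boldsymbol y)}{D(\boldsymbol x)}\ge2hk-\chi_Wk^2\log(L/k)-Ck^2$$

*for all $\boldsymbol y$ in a subset of $W^k$ of $\rho^{\otimes k}$-measure at least $(c/d)^k$.*

**Theorem 16.** *With probability tending to one, $\log\mu\le\sqrt{(\frac12-a+o(1))\,\ell\log\ell}$.*

*Proof.* Put $b=(\frac12-a+\varepsilon)\log\ell$ and $h^2=(1+\varepsilon)b\ell$. For a window $W$, let $k=\lfloor h/(\chi_Wb)\rfloor$. Then $\log(L/k)\sim b$ and $k^2=o(\ell)$, so the lower bound in Lemma 15 equals $(1+\varepsilon+o(1))\ell/\chi_W$. Define

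$$\Xi_W(\boldsymbol x)=\mathbf 1[N_W\le\ell^4]\sum_{\boldsymbol z\subseteq\boldsymbol x\cap W,\ |\boldsymbol z|=k}\ \int_{W^k}\frac{D((\boldsymbol x\setminus\boldsymbol z)\oplus\boldsymbol y)}{D(\boldsymbol x)}\,\rho^{\otimes k}(\mathrm d\boldsymbol y).$$

Exchanging $\boldsymbol z$ and $\boldsymbol y$ in the integral shows that

$$\mathbb E_n\Xi_W=\rho(W)^k\,\mathbb E_n\Big[\mathbf 1[N_W\le\ell^4]\binom{N_W}k\Big]\le(\ell^6/d)^k.$$

By Lemmas 13 and 14, with probability tending to one the sample is regular and every window has a removable tuple of the required size. If also $\mu\ge e^h$, Lemma 15 gives a window with

$$\Xi_W\ge(c/d)^k\,d^{(1+\varepsilon+o(1))/\chi_W}.$$

There are at most $d$ windows, and at most $2L$ of them have $\chi_W=2$. Markov's inequality yields

$$\mathbb P_n[\mu\ge e^h]\le o(1)+d^{-\varepsilon+o(1)}+2L\,d^{-1/2}\to0.$$

Since $\varepsilon$ is arbitrary, the claim follows. ∎

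## 6 Discussion

**General.** The determinant suppresses very bad local configurations, but it charges only a bounded factor for a moderately bad one. There are order $d$ places where such a configuration can occur, and a single occurrence spoils $\mu$. The resulting growth is slower than every power of $d$, so it is compatible with good performance in moderate dimensions.

**Theory.** The proofs use the piecewise linear structure of interpolation in $H^1_0$, and we make no claim for smoother kernels or several variables. For $n/d\to1$, and for $(\log d)^{1/2-o(1)}\le n/d=o(\log d)$, we have proved that $\mu$ diverges but have not found its rate. We also do not know whether a single interval attains $\Lambda(T)$.

**Application.** The sequential algorithm of [9] normalises every step separately and so generates a different law. Its asymptotic sample size remains open. Proposition 8 identifies a target distribution with linear sample size, but does not provide an efficient sampler for it.

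## A Proof of Lemma 11

Let $\boldsymbol x''=\boldsymbol x\cup\boldsymbol x'$. Since $D(\boldsymbol x)\le D(\boldsymbol x'')$, it suffices to bound the eigenvalues $\nu_j$ of $Q_{\boldsymbol x''}$ relative to $Q_{\boldsymbol x'}$. The cells of $\boldsymbol x'$ that meet the core lie in $[-2L,2L]$. Therefore

$$Q_{\boldsymbol x''}(f)\le Q_{\boldsymbol x'}(f)+\int_{-2L}^{2L}f'^2\,\mathrm du.\tag{16}$$

*Decomposing $f$.* Form $\tilde\omega$ by moving zeros onto the pattern points in the integer boxes. Call these zeros *near*. Call the other zeros of $\tilde\omega/H$ *far*; they satisfy $|\zeta|>B$. Normalise $f\in\mathcal P$ to vanish at the pattern point near $0$, and put

$$\tau=(4L/B)^q,\qquad\mathcal N^2=Q_{\boldsymbol x'}(f)+\tau^2\|f'\|^2.$$

Then $|f|\le\ell\,\mathcal N$ at all pattern points, and $|f(\zeta)|\le C|\zeta|^{1/2}\|f'\|$ at the far zeros.

Expand $f/\tilde\omega$ into partial fractions. For each far zero, subtract from $1/(u-\zeta)$ its Taylor polynomial of degree $q-1$ at the origin. This gives

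$$f=f_0+\frac{\tilde\omega P}H,\qquad f_0(u)=\sum_{\text{near}}\frac{f(\zeta)\tilde\omega(u)}{\tilde\omega'(\zeta)(u-\zeta)}+\sum_{\text{far}}\frac{f(\zeta)\tilde\omega(u)}{\tilde\omega'(\zeta)(u-\zeta)}\Big(\frac u\zeta\Big)^q.$$

Here $P=\sum_{j<k+q}P_ju^j$ depends linearly on $f$. By (2), the $j$-th zero on either side of the origin has modulus at least $cj$, so $\sum_{\text{far}}|\zeta|^{-3/2}\le C$. With (15), it follows that

$$|f_0|\le\ell^C\mathcal N\quad\text{within complex distance one of }[-3L,3L].$$

*Bounding $P$.* At the $k+q$ pattern points in the half-integer boxes, (15) now gives $|P|\le\ell^C(4L)^k\mathcal N$. These points are $cL/k$-separated, and $k+q\le Ck$. Their Lagrange polynomials are therefore bounded by $e^{Ck}$ on $|u|\le L$. By Cauchy's estimate,

$$|P_j|\le e^{Ck}L^{k-j}\mathcal N.$$

For $|u|\ge3k$ we have $|H(u)|\ge(|u|/2)^k$. Use this together with (15), and apply the maximum principle to the polynomial $\tilde\omega u^j/H$ in $|u|\le3k$. Within complex distance one of $[-2L,2L]$, we obtain

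$$|P_j\,\tilde\omega u^j/H|\le e^{Ck}(L/k)^{(k-j)_+}\mathcal N.$$

By Cauchy's estimate, the derivatives of these terms and of $f_0$ obey the same bounds on $[-2L,2L]$.

*Absorbing the far zeros.* From $\mu(\boldsymbol x'')\le e^h$ and (16),

$$\tau^2\|f'\|^2\le\tau^2e^{2h}Q_{\boldsymbol x''}(f)\le\tau^2e^{2h+Ck}(L/k)^{2k}\mathcal N^2.$$

We have $\tau^2\le\ell^{-(4-o(1))k}$, while $e^{2h}\le\ell^k$ and $(L/k)^{2k}\le\ell^k$. The right-hand side is thus at most $\mathcal N^2/2$. Hence $\mathcal N^2\le2Q_{\boldsymbol x'}(f)$.

*Multiplying the eigenvalues.* Apply (16) on the subspace $P_0=\dots=P_{j-1}=0$, which has codimension at most $j$. The min–max principle gives

$$\nu_j\le e^{Ck}(L/k)^{2(k-j)_+}\quad(j<k+q),\qquad\nu_j\le\ell^C\quad(j\ge k+q).$$

By Lemma 1, at most $m$ eigenvalues exceed one. Consequently,

$$\log\frac{D(\boldsymbol x'')}{D(\boldsymbol x')}\le k(k+1)\log(L/k)+Ck^2+Cm\log\ell=(1-\varepsilon+o(1))\ell.\qquad∎$$

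## B Proof of Lemma 15

*Choosing the window.* Take $f\ne0$ in $\mathcal P$ with $\|\tilde f'\|\le e^{-h}\|f'\|$, and put

$$\Phi=f'^2+e^{2h}\tilde f'^2+\Delta^2f''^2.$$

By (3), $\int\Phi\le C\|f'\|^2$. Summation over $i$ shows that some $U=U_i$ satisfies

$$\sum_j(1+|i-j|)^{-2}\int_{U_j}\Phi\le C\int_Uf'^2.$$

Let $W$ be any window containing $U$. From now on we use the affine coordinate $u$ in which $U=[-\frac12,\frac12]$. By (2), a point at angular distance $r$ from $U$ satisfies

$$c(1+r)\le1+|u|\le C(1+r)^2.\tag{17}$$

In particular, $W$ has length $R\le\ell^C$ in this coordinate. Also by (2), two points at angular distance at least $\delta$, one of them in $W$, are at least $\delta'=\ell^{-C}$ apart.

Scale $f$ and add a constant so that $\int_Uf'^2\,\mathrm du=1$ and $\tilde f(0)=0$. Then

$$\int\frac{f'^2+e^{2h}\tilde f'^2}{(1+|u|)^2}\,\mathrm du+\int_Uf''^2\,\mathrm du\le C.\tag{18}$$

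Cauchy–Schwarz and the identity $f(z_1)=\tilde f(z_1)$ give

$$|\tilde f(u)|\le Ce^{-h}(1+|u|)^{3/2},\qquad|f(u)|\le\ell^C(1+|u|)^{3/2}.\tag{19}$$

*Choosing the new points.* On $U$ we have the interpolation inequality $\|f'\|^2\le C\|f\|(\|f\|+\|f''\|)$. Hence $|f|\ge c$ at some point of $U$, whose angular coordinate we call $\vartheta_0$. Regarding $f$ as a function of $\vartheta\in\mathbb R$, put

$$\gamma(\vartheta)=f\cdot\Big(\frac{\sin(\vartheta-\vartheta_0)}{\vartheta-\vartheta_0}\Big)^3.$$

This function is entire of exponential type at most $10$. By (17) and (19), it is bounded by $\ell^C$ on $\mathbb R$.

Let $V\subseteq W$ be an interval of angular length $k$ containing $\vartheta_0$, and let $m=500k$. By Bernstein's inequality, the Taylor polynomial of $\gamma$ of degree $m-1$ at $\vartheta_0$ has error at most $\ell^C(10k)^m/m!\le\ell^C16^{-m}$ on $V$. By Remez's inequality, its supremum on $V$ is at most $8^m$ times its supremum on any subset of half the measure. Since $|\gamma(\vartheta_0)|\ge c$, it follows that $|f|\ge|\gamma|\ge9^{-m}$ on at least half of $V$.

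From this set remove $U_1$, $U_d$ and the angular $\delta$-neighbourhoods of the $z_j$. At least angular length $k/3$ remains. Cut the remainder into $2k$ consecutive parts of equal angular length, and call every second one $Y_1,\dots,Y_k$. Then $\rho(Y_i)\ge c/d$. For $\boldsymbol y\in\prod_iY_i$, we have $|f(y_i)|\ge e^{-Ck}$, and $y_i$ and $y_j$ have angular distance at least $|i-j|/6$.

*Constructing $k$ directions.* Write $\boldsymbol x^-=\boldsymbol x\setminus\boldsymbol z$ and $\boldsymbol x^+=\boldsymbol x^-\oplus\boldsymbol y$. Define the polynomials

$$f_j(u)=\frac{f(u)-f(z_j)}{u-z_j},\qquad F\boldsymbol c=\sum_{j=1}^kc_jf_j.$$

Let $\varphi(s)=s/\max\{|s|,\delta'\}^2$. At all nodes of $\boldsymbol x^-$, the polynomial $f_j$ agrees with $(\tilde f(u)-\tilde f(z_j))\,\varphi(u-z_j)$. Moreover,

$$|\varphi(u-z_j)|\le\ell^C(1+|u|)^{-1},\qquad|\varphi'(u-z_j)|\le\ell^C(1+|u|)^{-2}.$$

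Hardy's inequality $\int\tilde f^2(1+|u|)^{-4}\le\frac49\int\tilde f'^2(1+|u|)^{-2}$, together with (18) and (19), bounds the energy of this interpolant by $\ell^Ce^{-2h}$. With $\eta=\ell^Ce^{-h}$, we conclude that

$$Q_{\boldsymbol x^-}(F\boldsymbol c)\le\eta^2|\boldsymbol c|^2.$$

There is a node $x_*$ of $\boldsymbol x^-$ between $z_1$ and $z_2$, and (19) gives $|F\boldsymbol c(x_*)|\le\eta|\boldsymbol c|$. Since $x_*$ and $y_i$ are nodes of $\boldsymbol x^+$,

$$|F\boldsymbol c(y_i)|\le\eta|\boldsymbol c|+\big(R\,Q_{\boldsymbol x^+}(F\boldsymbol c)\big)^{1/2}.$$

Put $M_{ij}=f(y_i)/(y_i-z_j)$. By (19), $|M_{ij}-f_j(y_i)|\le\ell^Ce^{-h}$. Hence

$$|M\boldsymbol c|^2\le\ell^C\big(Q_{\boldsymbol x^+}(F\boldsymbol c)+\eta^2|\boldsymbol c|^2\big).$$

Lemma 1 now yields

$$D(\boldsymbol x^+)/D(\boldsymbol x^-)\ge\ell^{-Ck}e^{2hk}(\det M)^2.\tag{20}$$

*Evaluating the determinant.* By Cauchy's determinant formula and $|y_i-z_j|\le R$,

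$$|\det M|\ge R^{-k}\prod_i|f(y_i)|\ \prod_{i<j}\frac{|y_i-y_j|}R\cdot\frac{|z_i-z_j|}R.$$

Removability gives $|z_i-z_j|/R\ge|i-j|/(4k)$. We also have $|y_i-y_j|/R\ge c(|i-j|/L)^{\chi_W}$. For $\chi_W=2$ this is (2). For $\chi_W=1$ it holds because $|\mathrm dt/\mathrm d\vartheta|$ varies by a bounded factor on $W$. Since $\prod_{i<j}((j-i)/k)\ge e^{-Ck^2}$ and $k\log\ell\le k^2$, we obtain

$$(\det M)^2\ge e^{-Ck^2}(k/L)^{\chi_Wk^2}.$$

Inserting this into (20) and using $D(\boldsymbol x^-)\ge\ell^{-22k}D(\boldsymbol x)$ proves the lemma. ∎
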